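# A Smoothed Analysis of Pricing and Order Quantity Decisions with Unknown Convex Demand: Square-Root Regret for Any Fixed Number of Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a retailer who sets prices and order quantities for $k$ products, knowing only that each mean demand is a bounded, Lipschitz and convex function of the price vector. At the worst purchase prices, the regret over $T$ periods must be of order $T^{(k+2)/(k+4)}$. We show that such purchase prices are exceptional. Suppose they lie below all selling prices and are drawn uniformly from a cube of side $w$, independently of demand. Then the minimax regret is $\sqrt T\min\{w^{-k/4},T^{k/(2k+8)}\}$, up to constants and powers of $\log T$ that depend on $k$. The profit need not be concave or unimodal, and demand need not be invertible. For fixed $w>0$, a $\delta$-optimal decision is found by testing polylogarithmically many prices on average. The square-root upper bound also holds for the newsvendor with unobserved lost sales and unknown bounded additive noise, provided that salvage values are perturbed too. For $k\ge2$, no finite degree of smoothness can replace convexity. The proof rests on a multiproduct form of the principle that a seller facing convex demand passes on at least half of a cost increase.

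**Key Words:** Functionally robust optimization, Coordinating pricing and inventory decisions, Smoothed analysis, Cost pass-through

## 1 Introduction

A retailer who buys quantities $x\in\mathbb R^k_+$ at purchase prices $p$, and offers them at selling prices $s$, earns

$$s\cdot\min\{x,d(s)\}-p\cdot x. \tag{1}$$

Here $d$ is the demand function and the minimum is componentwise. Hu, Li and Mehrotra (2019) study this problem for $k=1$ when $d$ is known only through its shape and some observations. Their functionally robust profit model (FRP) maximizes the worst value of (1) over all decreasing convex, or all decreasing concave, functions that fit the data. Since market studies are expensive, this raises a basic question: how much more data does a retailer need if she gives up a parametric form for $d$?

For convex demand the worst-case answer is discouraging. The profit can have many local maxima, and the number of price points needed grows as a power of the accuracy, with an exponent proportional to $k$. We show that every convex demand function is easy at most purchase prices. On average over a small range of purchase prices, the retailer attains the $\sqrt T$ regret familiar from parametric models, up to logarithmic factors.

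### 1.1 Model Formulation

Selling prices lie in $\mathfrak S:=[\underline s,\overline s]^k$ and purchase prices in $[0,\overline p]^k$, where $0<\overline p<\underline s<\overline s$. Let $\gamma:=\min\{1,\underline s-\overline p\}$, and let $|\cdot|$ be the maximum norm. Denote by $V$ the set of functions $d:\mathfrak S\to[0,1]^k$ whose components are convex and 1-Lipschitz. After a change of the unit of quantity, this covers all demands that are convex, nonnegative and bounded on a slightly larger box.

In period $t$ the retailer chooses $(s_t,x_t)$. We consider two models with $d\in V$.

**Observed demand (OD).** The profit $\Pi(s,x)$ is (1). The retailer observes $Y_t\in[0,1]^k$, whose conditional mean given the past is $d(s_t)$. The cost vector is $c:=p$.

**Lost sales (LS).** Demand is $D_t=d(s_t)+\xi_t$. The $\xi_t$ are i.i.d. with mean zero and unknown law, and $d(s)+\xi_t\in[0,1]^k$ for all $s$. The retailer observes only the sales $\min\{x_t,D_t\}$. Leftovers are salvaged at prices $v$ with $0\le v\le p$, so that

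$$\Pi(s,x)=(s-v)\cdot\mathbb E\min\{x,d(s)+\xi\}-(p-v)\cdot x.$$

The cost vector is $c:=(p,v)$.

Let $r(c):=\max_{s,x}\Pi(s,x)$. A decision is $\delta$-optimal if its profit is at least $r(c)-\delta$. The regret of a policy is

$$R_T(c):=\mathbb E\sum_{t=1}^T\big[r(c)-\Pi(s_t,x_t)\big].$$

The demand function and the noise are fixed first. The vector $c$ is then drawn once and shown to the retailer. We write $\mathbb E_c$ for the average over this draw. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $k,\underline s,\overline s,\overline p$.

### 1.2 A Motivating Example

Let $k=1$ and $d(s)=a/(s-p^0)$. At $p=p^0$ every price earns the same profit. A bump of height $\epsilon$ and width of order $\sqrt\epsilon$ can be added anywhere without destroying convexity, so the retailer must search about $\epsilon^{-1/2}$ locations. A small change in $p$ removes the tie.

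One might hope that a perturbation always leaves an isolated, well-curved optimum. This is false for $k\ge2$. Consider perfect complements, with $d_i(s)=a\exp(-\sum_j s_j/b)$ for all $i$. For a whole open set of purchase prices, the optimal prices form the ridge $\sum_j s_j=b+\sum_j p_j$. Covering this ridge takes about $\epsilon^{-(k-1)/2}$ balls of radius $\sqrt\epsilon$, and a merely smooth demand function could hide a bump in any of them.

A convex demand function cannot, because $d$ is affine along the ridge. The whole ridge can be treated as one long cell. Our main structural result says that this is typical: on average over costs, the near-optimal prices occupy few cells on which demand is nearly affine. The shapes of these cells are unknown and must be learned.

### 1.3 Literature Review

Square-root regret in nonparametric pricing has mostly been obtained from assumptions on the profit function. Kleinberg and Leighton (2003) assume a unique maximizer with negative second derivative. If each $d_i$ is concave and $(s-s')\cdot(d(s)-d(s'))\le0$, then $(s-p)\cdot d(s)$ is concave and the method of Agarwal et al. (2013) applies.

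Without such assumptions the rates deteriorate. For one product with $n$ derivatives the minimax regret has order $T^{(n+1)/(2n+1)}$ (Wang et al. (2021)). The multiproduct exponent of Besbes and Zeevi (2012) for Lipschitz demand worsens with $k$. For one product with censored demand and inventory carried between periods, Chen et al. (2024) obtain order $\sqrt T$ under concavity and a tight order $T^{3/5}$ without it. Han et al. (2026) find a similar split in a contextual model.

Bahamou et al. (2024) quantify the value of a few price experiments for one product. Castiglioni et al. (2026) obtain a dimension-free exponent under a different structure, that of a multivariate distribution function.

Our viewpoint is the smoothed analysis of Spielman and Teng (2004), which Psomas et al. (2019) apply to buyers' valuations. It is classical that a generic linear term added to an objective isolates its optimum. Our volume argument is in the spirit of Jensen's lemma on such perturbations (Crandall et al. (1992), Lemma A.3). A cost perturbation, however, is linear in the unknown $d(s)$ and not in the decision $s$. Section 1.2 and Theorem 4.3 show that this difference matters.

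We borrow several ideas. For one product with smooth, decreasing, convex demand, a nondegenerate interior optimal price satisfies $\partial s/\partial p=d'/(2d'+(s-p)d'')\ge1/2$ (Bulow and Pfleiderer (1983), Weyl and Fabinger (2013)). Our cells resemble Macbeath regions (see Abdelkader and Mount (2018)). We refine them as in zooming algorithms (Kleinberg et al. (2008)) and estimate them by the determinant doubling of Awerbuch and Kleinberg (2008). Gradient updates of orders from sales data appear in Huh and Rusmevichientong (2009).

### 1.4 Contributions and Organization of this Paper

Our starting point is the convexity of $r$ in the purchase price, which is Theorem 2.4 in the preprint of Hu et al. (2019). Section 2 proves a pass-through inequality: wherever $r$ is nearly affine in the costs, demand is nearly affine around every near-optimal price. From this we bound the average number of cells that contain near-optimal prices.

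Section 3 gives an algorithm that learns these cells without knowing the distribution of costs. If $c$ has density at most $\varphi$, its average regret in both models is $O(\sqrt{\varphi T\log^{k+2}T})$. In (OD) with $p$ uniform on a cube of side $w$, the factor $\sqrt\varphi$ improves to $\min\{w^{-k/4},T^{k/(2k+8)}\}$. Used as a market study, the algorithm tests $O(\varphi\log^{k+2}(1/\delta))$ prices on average.

Section 4 proves two lower bounds in (OD). The bound for cubes is tight for every $w$, up to logarithms, and it fails for smooth nonconvex demand when $k\ge2$. Section 5 concludes.

## 2 Model and Solution Properties

We first eliminate the order quantity. We then prove the pass-through inequality, define the cells, and count them. In profit calculations, (OD) is the case $\xi=0$, $v=0$. Define

$$\Lambda(s,c,\zeta):=(s-v)\cdot\mathbb E\min\{\zeta,\xi\}-(p-v)\cdot\zeta,\qquad \psi(s,c):=\max_{\zeta\in\mathbb R^k}\Lambda(s,c,\zeta).$$

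Let $\pi_c(s):=\max_x\Pi(s,x)$, and let $g_c(s):=r(c)-\pi_c(s)\ge0$ be the optimality gap. We omit $c$ when it is fixed.

**Proposition 2.1** *We have $\pi_c(s)=(s-p)\cdot d(s)+\psi(s,c)$. The functions $\psi$ and $r$ are convex, and $g_c(s)$ is Lipschitz in $(s,c)$ with a constant $\lesssim1$. The maximizers $\zeta$ depend on $(s,c)$ only through the ratios*

$$\tau_i:=\frac{p_i-v_i}{s_i-v_i}\in[0,\overline p/\underline s].$$

**Proof:** With $\zeta=x-d(s)$ we have $\Pi(s,x)=(s-p)\cdot d(s)+\Lambda(s,c,\zeta)$. Projecting $x\in\mathbb R^k$ onto $[0,1]^k$ does not decrease $\Pi$. Hence we may maximize over all $\zeta$, or equally over $|\zeta|\le1$. The function $\Lambda$ is linear in $(s,c)$, with bounded coefficients for such $\zeta$, and $\Pi$ is affine in $c$. This gives convexity and Lipschitz continuity. The last claim follows on dividing the $i$th term of $\Lambda$ by $s_i-v_i$. □

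Write $\Delta_uf(s):=f(s+u)+f(s-u)-2f(s)$. For $s\pm u\in\mathfrak S$ let

$$q(s,u):=u\cdot\big(d(s+u)-d(s-u)\big),\qquad \Phi(s,u):=\sum_i\Delta_ud_i(s)+|q(s,u)|.$$

The function $\Phi$ is continuous, even in $u$, and independent of the costs. Expanding $\Delta_u\pi(s)$ gives

$$g(s+u)+g(s-u)+\Delta_u\psi(s)+(s-p)\cdot\Delta_ud(s)+q(s,u)=2g(s). \tag{2}$$

Every term on the left except $q$ is nonnegative.

**Theorem 2.2** *Let $s\pm u\in\mathfrak S$, and let $c\pm e$ be admissible cost vectors with purchase prices $p\pm2u$. Then*

$$\gamma\,\Phi(s,u)\le2g_c(s)+\Delta_er(c).$$

**Proof:** Let $\zeta$ be optimal at $(s,c)$. Passing on half of the cost change is feasible, so

$$r(c\pm e)\ge(s-p\mp u)\cdot d(s\pm u)+\Lambda(s\pm u,c\pm e,\zeta).$$

Adding these inequalities and using the linearity of $\Lambda$ gives

$$(s-p)\cdot\Delta_ud(s)-q(s,u)\le2g_c(s)+\Delta_er(c).$$

By (2) and $\Delta_er\ge0$, the same bound holds with $+q$ in place of $-q$. Finally, $s_i-p_i\ge\gamma$ and $\gamma\le1$. □

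For $s$ in the interior of $\mathfrak S$ and $0<\epsilon\le1/2$, define the *cell*

$$F(s,\epsilon):=\operatorname{conv}\{u:\ s\pm u\in\mathfrak S,\ \Phi(s,u)\le\epsilon\}.$$

It is a symmetric convex body, and $s+F(s,\epsilon)\subseteq\mathfrak S$. When $\epsilon$ is fixed we write $F(s)$, and we write $\|\cdot\|_s$ for the norm with this unit ball. The next proposition shows that cells vary slowly near the optimum.

**Proposition 2.3** *There is a constant $A\ge4k$ such that the following hold whenever $s$ is interior and $g(s)\le\epsilon$.*

*(1). If $s\pm u\in\mathfrak S$, then*
$$g(s+u)+g(s-u)+\Delta_u\psi(s)\le2g(s)+A\epsilon\max\{\|u\|_s,\|u\|_s^2\}.$$

*(2). If $\|z-s\|_s\le1/A$ and $\|u\|_s\le1/A$, then $z\pm u\in\mathfrak S$ and $\Phi(z,u)\le A\epsilon\|u\|_s$. Hence $F(z,\epsilon')\supseteq\frac{\epsilon'}{A\epsilon}F(s,\epsilon)$ for $\epsilon'\le\epsilon$.*

*(3). If $g(s)\le\epsilon/4$ and $\|z-s\|_s\le A^{-2}$, then the norms $\|\cdot\|_s$ and $\|\cdot\|_z$ agree within a factor $A$.*

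**Proof:** Among the vectors with $s\pm u\in\mathfrak S$ and $\Phi(s,u)\le\epsilon$, choose $u_1,\dots,u_k$ with the largest absolute determinant. By Cramer's rule, the coefficients of any $u$ in this basis are at most $\|u\|_s$ in absolute value. Thus $O:=\operatorname{conv}\{\pm u_j\}$ satisfies $F(s)/k\subseteq O\subseteq F(s)$.

Define a matrix $J$ by $Ju_j=(d(s+u_j)-d(s-u_j))/2$, and let $f(u):=d(s+u)-d(s)-Ju$. Each $f_i$ is convex, with $f_i(0)=0$ and $f_i(\pm u_j)=\Delta_{u_j}d_i(s)/2\le\epsilon/2$. Convexity along lines through $0$ gives

$$|f_i|\le\epsilon/2\ \text{ on }O,\qquad f_i(u)\ge-k\epsilon\|u\|_s/2\ \text{ whenever }s+u\in\mathfrak S. \tag{3}$$

For $u\in O$ we have $|q(s,u)-2u\cdot Ju|\lesssim\epsilon$ by (3), and $q(s,u)\le2\epsilon$ by (2). Hence $u\cdot Ju\le C\epsilon$ on $O$. Also $|u_j\cdot Ju_j|=|q(s,u_j)|/2\le\epsilon/2$. Taking $u=(u_j\pm u_l)/2$ shows that $|u_j\cdot Ju_l+u_l\cdot Ju_j|\lesssim\epsilon$. Therefore

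$$|u\cdot Ju|\lesssim\epsilon\|u\|_s^2\quad\text{for all }u. \tag{4}$$

(1). We have
$$(s-p)\cdot\Delta_ud(s)+q(s,u)=2u\cdot Ju+\sum_\pm(s\pm u-p)\cdot f(\pm u).$$
The markups $s\pm u-p$ are positive and bounded. Bound the right side from below by (3) and (4), and substitute in (2).

(2). Write $u=tu'$ with $\|u'\|_s=1/(2k)$ and $t=2k\|u\|_s\le1$. The function $\lambda\mapsto f_i(z-s+\lambda u')$ is convex on $[-1,1]$ and bounded there by $\epsilon/2$ in absolute value. Hence $|f_i(z-s\pm u)-f_i(z-s)|\le t\epsilon$. With (4), this gives $\Phi(z,u)\lesssim t\epsilon$. We choose $A$ large enough for parts (1) and (2).

(3). Part (2) gives $\|\cdot\|_z\le A\|\cdot\|_s$, so $\|s-z\|_z\le1/A$. Part (1) gives $g(z)\le\epsilon$. Now apply part (2) with $s$ and $z$ interchanged. □

Let $\beta:=\gamma/16$. Fix a constant $0<\kappa\le\min\{\overline p,(\overline s-\underline s)/8\}$ so small that

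$$\Phi(s,u)\le\frac{|u|}{2\kappa},\qquad |g_c(s)-g_{c'}(s')|\le\frac{\beta}{128\kappa}\big(|s-s'|+|c-c'|\big). \tag{5}$$

Let $\mathfrak S(b)$ be the set of prices at distance at least $b$ from the boundary of $\mathfrak S$. We measure the number of near-optimal cells by

$$M(c,\epsilon):=\int_{\mathfrak S(\kappa\epsilon/2)}\frac{\mathbf 1\{g_c(z)\le\beta\epsilon\}}{\operatorname{vol}F(z,\epsilon)}\,dz.$$

We will use John's theorem: every convex body $K\subset\mathbb R^k$ satisfies $o+\mathcal E\subseteq K\subseteq o+k\mathcal E$ for some point $o$ and centered ellipsoid $\mathcal E$, with $o=0$ if $K$ is symmetric. In the symmetric case it follows that $\operatorname{vol}K\operatorname{vol}K^\circ\asymp1$, where $K^\circ$ is the polar body.

**Theorem 2.4** *Let $d\in V$ and $0<\epsilon\le1/2$.*

*(1). In both models, $\int M(c,\epsilon)\,dc\lesssim\log^k(1/\epsilon)$, the integral being over all admissible costs.*

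*(2). In (OD), every cube $P\subseteq[0,\overline p]^k$ satisfies $\int_PM(p,\epsilon)\,dp\lesssim(\operatorname{vol}P)^{1/2}\log^k(1/\epsilon)$.*

**Proof:** Cut each side of $\mathfrak S(\kappa\epsilon/2)$ into intervals whose length is at most $A^{-2}$ times the smaller of $\gamma/16$ and their distance from $\{\underline s,\overline s\}$. A geometric subdivision does this with $\lesssim\log(1/\epsilon)$ intervals. Their products give $\lesssim\log^k(1/\epsilon)$ boxes, so it suffices to bound the contribution of one box $W$.

Let $H:=A^2(W-W)$. For $z\in W$ and $u\in H$ we have $z\pm u\in\mathfrak S$ and $|u|\le\gamma/16$. Every convex $K\subseteq[0,\overline p]^k$ satisfies

$$\operatorname{vol}\big((K-K)\cap H\big)\gtrsim\operatorname{vol}K\operatorname{vol}W. \tag{6}$$

Indeed, $K$ is covered by $\lesssim1/\operatorname{vol}W$ translates of $W$, and a translate of the largest piece of $K$ lies in $(K-K)\cap H$.

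(1). Consider (OD) and fix $z\in W$. Since $\pi_p(z)$ is affine in $p$, the set $K:=\{p:g_p(z)\le\beta\epsilon\}$ is convex. Let $u\in\frac14(K-K)\cap H$, and choose $p$ with $p\pm2u\in K$. Theorem 2.2 gives

$$\gamma\Phi(z,u)\le2g_p(z)+\Delta_{2u}r(p)=g_{p+2u}(z)+g_{p-2u}(z)\le2\beta\epsilon.$$

Thus $u\in F(z)$. By (6), $\operatorname{vol}K/\operatorname{vol}F(z)\lesssim1/\operatorname{vol}W$. Integrating over $z\in W$ proves the claim.

In (LS), fix $z$ and use the coordinates $(p,\tau)$, where $v_i=(p_i-\tau_iz_i)/(1-\tau_i)$. The Jacobian of $(p,\tau)\mapsto(p,v)$ is bounded. For fixed $\tau$, the vector $c$ is affine in $p$, and by Proposition 2.1 so is $\pi_c(z)$. The preceding argument therefore applies for each $\tau$. Now integrate over $\tau$ and $z$.

(2). We need to know that prices in different cells have different demands. Let $\theta:=\gamma/(20A^2)$.

**Lemma 2.5** *In (OD), let $z,z'\in W$, $g(z)\le\beta\epsilon$ and $\|z'-z\|_z>A^{-2}$. Then some $u\in F(z)$ parallel to $z'-z$ satisfies $|u\cdot(d(z')-d(z))|\ge\theta\epsilon$.*

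**Proof:** The vector $A^2(z'-z)$ lies in $H$ and outside $F(z)$. By continuity there is $u\in H$ with $\Phi(z,u)=\epsilon$ and $z'=z+\lambda u$, where $\lambda\ge A^{-2}$. Put

$$y^-:=d(z)-d(z-u),\quad y^+:=d(z+u)-d(z),\quad y:=\frac{d(z')-d(z)}{\lambda},\quad Y:=\lambda|u\cdot y|.$$

Then $q:=q(z,u)=u\cdot(y^-+y^+)$ and $|y^+-y^-|_1+|q|=\epsilon$. We must show that $Y\ge\theta\epsilon$.

Suppose that $\lambda\le1$. Convexity gives $y^-\le y\le y^+$. By (2), $\gamma(\epsilon-|q|)+q\le\gamma\epsilon/8$, which forces $|q|\ge\gamma\epsilon/4$. Also $|u\cdot y-q/2|\le|u|\epsilon/2\le\gamma\epsilon/32$. Hence $Y\ge\lambda\gamma\epsilon/16\ge\theta\epsilon$.

Suppose that $\lambda>1$. Then $y^-\le y^+\le y$. Since $z$ is $\beta\epsilon$-optimal,

$$\pi(z-u)-\pi(z)=-(z-p)\cdot y^--u\cdot d(z)+u\cdot y^-\le\beta\epsilon,$$
$$\big(\pi(z')-\pi(z)\big)/\lambda=(z-p)\cdot y+u\cdot d(z)+\lambda u\cdot y\le\beta\epsilon.$$

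Let $\rho:=|y-y^-|_1$, so that $|u\cdot y^\pm|\le Y+\gamma\rho/16$. Adding the two inequalities gives $\gamma\rho\le2\beta\epsilon+2Y+\gamma\rho/16$, and so $\rho\le\epsilon/4+4Y/\gamma$. Therefore

$$\epsilon\le\rho+|q|\le2\rho+2Y\le\epsilon/2+10Y/\gamma.$$

Thus $Y\ge\gamma\epsilon/20$. □

We return to part (2). Fix $p$ in the interior of $P$, and let

$$S_p:=\{z\in W:g_p(z)\le\beta\epsilon\},\qquad X(z):=d(z)+\tfrac13\theta\epsilon F(z)^\circ.$$

Suppose that $z,z'\in S_p$ and that $X(z)$ meets $X(z')$. If both $\|z-z'\|_z$ and $\|z-z'\|_{z'}$ exceeded $A^{-2}$, Lemma 2.5 would give two parallel vectors, one in each cell. The shorter one, $u$, would lie in both cells. Then $|u\cdot(d(z')-d(z))|\le2\theta\epsilon/3$, a contradiction.

Proposition 2.3(3) therefore gives $z'\in z+F(z)/A$ and $\operatorname{vol}F(z')\ge A^{-k}\operatorname{vol}F(z)$. It follows that

$$\int_{S_p}\frac{\mathbf 1\{y\in X(z)\}}{\operatorname{vol}F(z)}\,dz\le1\quad\text{for every }y\in\mathbb R^k. \tag{7}$$

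Next consider the symmetric convex body

$$B_p:=\{e\in H:\ p\pm e\in P,\ \Delta_er(p)\le2\beta\epsilon\}.$$

Let $z\in S_p$. Theorem 2.2 gives $B_p/2\subseteq F(z)$, so $F(z)^\circ\subseteq2B_p^\circ$. For $e\in B_p$ we have $g_{p+e}(z)+g_{p-e}(z)\le4\beta\epsilon$, and hence

$$e\cdot d(z)+r(p+e)-r(p)=g_{p+e}(z)-g_p(z)\in[-\beta\epsilon,4\beta\epsilon].$$

Thus $d(z)-d(z')\in\epsilon B_p^\circ$ for $z,z'\in S_p$, and all the sets $X(z)$ with $z\in S_p$ lie in one translate of $2\epsilon B_p^\circ$. Integrating (7) over this translate and using John's theorem yields

$$\int_{S_p}\frac{\operatorname{vol}B_p}{(\operatorname{vol}F(z))^2}\,dz\lesssim1. \tag{8}$$

Finally, let $K_z:=\{p\in P:g_p(z)\le\beta\epsilon\}$. Let $K_z'$ consist of those $p\in K_z$ for which $p+(K_z-K_z)/(4k)\subseteq K_z$. If $K_z$ has positive volume, then $K_z'$ contains $o+\mathcal E/2$, in the notation of John's theorem. So $\operatorname{vol}K_z'\gtrsim\operatorname{vol}K_z$.

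For $p\in K_z'$ the set $B_p$ contains $H\cap(K_z-K_z)/(4k)$. By (6), $\operatorname{vol}B_p\gtrsim\operatorname{vol}K_z\operatorname{vol}W$. With $Z:=\{(z,p):z\in W,\ p\in K_z'\}$, the Cauchy–Schwarz inequality gives

$$\int_W\frac{\operatorname{vol}K_z}{\operatorname{vol}F(z)}dz\lesssim\iint_Z\frac{1}{\operatorname{vol}F(z)}\le\left(\iint_Z\frac{\operatorname{vol}B_p}{(\operatorname{vol}F(z))^2}\right)^{1/2}\left(\iint_Z\frac1{\operatorname{vol}B_p}\right)^{1/2}.$$

The first double integral on the right is $\lesssim\operatorname{vol}P$ by (8), and the second is $\lesssim1$. □

**Corollary 2.6** *Fix a constant $0<\eta'\le\beta/(3A^2)$. Suppose that $m$ points $s\in\mathfrak S(\kappa\epsilon)$ satisfy $g_c(s)\le\beta\epsilon/4$, and that their sets $s+\eta'F(s)$ are disjoint. Then $m\lesssim M(c,\epsilon)\lesssim\epsilon^{-k}$. In (OD) we also have $m\lesssim\epsilon^{-k/2}\log^k(1/\epsilon)$. The constants may depend on $\eta'$.*

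**Proof:** Let $c'$ be admissible with $|c'-c|\le\kappa\epsilon$. By (5), each point has $g_{c'}(s)\le\beta\epsilon/3$. Every $z\in s+\eta'F(s)$ lies in $\mathfrak S(\kappa\epsilon/2)$. By Proposition 2.3 it satisfies $g_{c'}(z)\le\beta\epsilon$ and $\operatorname{vol}F(z)\le A^k\operatorname{vol}F(s)$. Hence $M(c',\epsilon)\ge m(\eta'/A)^k$.

Taking $c'=c$ gives the first bound. The second holds because, by (5), each cell in the definition of $M$ contains the ball of radius $\kappa\epsilon/2$. For the third, average over a cube of side $\kappa\epsilon$ containing $c$ and use Theorem 2.4(2). □

## 3 Solution Methods

We first show how to measure a cell while earning nearly optimal profit. We then use these measurements in a search over finer and finer cells.

### 3.1 Measuring a Cell

A *probe* of $(s,u)$ at level $\epsilon$ posts each of the prices $s$, $s+u$ and $s-u$ for $n=\lceil C\epsilon^{-2}\log(1/\alpha')\rceil$ periods. Here $\alpha'\le1/2$ and $C$ is a large constant. The probe returns estimates $\hat\pi$ and $\hat\Phi$ and an order vector $\hat x$. It is *accurate* if

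$$|\hat\pi-\pi(s)|,\quad|\hat\Phi-\Phi(s,u)|,\quad\pi(s)-\Pi(s,\hat x)$$

are all at most $\beta\epsilon/64$.

**Lemma 3.1** *In both models a probe can be run so that it is accurate with probability at least $1-\alpha'$, and so that the expected regret of its first $m$ periods is*

$$\lesssim\sqrt m+m\big[g(s)+g(s+u)+g(s-u)+\Delta_u\psi(s)\big]. \tag{9}$$

**Proof:** In (OD), order the running mean of the observations at the posted price, and compute the outputs from the three sample means. At a price $y$, the profit is Lipschitz in $x$ and maximal at $x=d(y)$. The running mean of $t$ observations has expected error $\lesssim t^{-1/2}$, which gives (9). Accuracy follows from Azuma's inequality.

In (LS), use the ratios $\tau$ of the central price $s$ at all three prices $y$. For product $i$ let $h_t(x):=\min\{x,D_{ti}\}-\tau_ix$ on $[0,1]$. Its supergradient $\mathbf 1\{D_{ti}\ge x\}-\tau_i$ can be read from the sales. Choose the orders by projected gradient ascent with steps $t^{-1/2}$. For concave 1-Lipschitz functions on $[0,1]$, Theorem 1 of Zinkevich (2003) gives

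$$\sum_{t\le m}\big[h_t(x)-h_t(x_{ti})\big]\le\tfrac32\sqrt m\quad\text{for all }x\in[0,1]\text{ and all }m. \tag{10}$$

Let $\bar h_i:=\mathbb Eh_t$, with maximum $h_i^*(y)$. By (10) and Azuma's inequality, the averages of $h_t(x_{ti})$ and of $\bar h_i(x_{ti})$ are within $O(\sqrt{\log(1/\alpha')/n})$ of $h_i^*(y)$. This holds for all $i$ and all three prices with probability at least $1-\alpha'$.

Now $h_i^*(y)-(1-\tau_i)d_i(y)$ does not depend on $y$, and $1-\tau_i\gtrsim1$. Since $\Phi$ involves only differences of $d$, we obtain $\hat\Phi$. The identity $\pi(s)=\sum_i(s_i-v_i)h_i^*(s)$ gives $\hat\pi$. By concavity, the average order at $s$ serves as $\hat x$.

The regret of a period at price $y$ is $g(y)+\ell(y,\zeta)$, where $\zeta=x-d(y)$ and $\ell(y,\zeta):=\psi(y)-\Lambda(y,c,\zeta)\ge0$. Linearity of $\Lambda$ gives

$$\ell(s+u,\zeta)+\ell(s-u,\zeta)=2\ell(s,\zeta)+\Delta_u\psi(s).$$

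Also $\ell(s,\zeta)=\sum_i(s_i-v_i)\big(h_i^*(y)-\bar h_i(x_i)\big)$. Taking expectations in (10) proves (9). □

To approximate the cell at $s\in\mathfrak S(\kappa\epsilon)$, fix a finite set $\Gamma\subset\{\lambda\in\mathbb R^k:|\lambda|=2\}$ that is $1/(4Ak)$-dense in this sphere. Start with $u_1,\dots,u_k$ equal to $\kappa\epsilon$ times the coordinate vectors. Probe $(s,u)$ for each $u=\sum_l\lambda_lu_l$ with $\lambda\in\Gamma$ and $s\pm u\in\mathfrak S$. If a probe returns $\hat\Phi\le3\epsilon/4$, replace some $u_l$ having $|\lambda_l|=2$ by $u$, and repeat. If none does, return $E(s):=\operatorname{conv}\{\pm u_l\}$.

**Lemma 3.2** *This procedure uses $\lesssim\log(1/\epsilon)$ probes. If $g(s)\le\epsilon$ and the probes are accurate, then every probed vector has $\|u\|_s\le2k$, and $F(s)/(8Ak)\subseteq E(s)\subseteq F(s)$.*

**Proof:** Each replacement doubles $|\det(u_1,\dots,u_k)|$, which starts at $(\kappa\epsilon)^k$ and is bounded. By (5) and accuracy, every $u_l$ lies in $F(s)$. It remains to prove the first inclusion.

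Suppose that at termination some $\lambda$ with $|\lambda|=2$ has $\|\sum_l\lambda_lu_l\|_s\le1/(4A)$. The nearest point of $\Gamma$ gives a vector of norm at most $1/(2A)$. By Proposition 2.3(2), this vector is feasible and has $\Phi\le\epsilon/2$, so it would have been accepted. Hence every vector of $F(s)/(4A)$ has coefficients smaller than 2 in absolute value, and lies in $2kE(s)$. □

### 3.2 A Cell Refinement Algorithm

Let $\eta:=\beta/(64kA^4)$, $\mu:=\eta/(2kA^4)$ and $\epsilon_j:=(1-\eta)^j/2$. Stage $j$ works at level $\epsilon_j$. Given $\alpha\le1/2$, the $m$th probe of the run uses $\alpha'=\alpha/(2m^2)$. All probes are then accurate with probability at least $1-\alpha$.

**Algorithm 1** A Cell Refinement Algorithm

---

0. Let $j=0$, and let $\mathcal C_0$ be a fixed finite $2\eta\kappa\epsilon_0$-dense subset of $\mathfrak S(2\kappa\epsilon_0)$.
1. Probe $(s,0)$ for each $s\in\mathcal C_j$. Keep the prices whose $\hat\pi$ is within $\beta\epsilon_j/8$ of the largest.
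2. Compute $E(s)$ for each price kept. Among these prices choose a maximal set $\mathcal A_j$ such that the sets $s+\eta E(s)$ are disjoint.
3. For each $a\in\mathcal A_j$, with its vectors $u_l$, list the points of the lattice $a+\mu\sum_l\mathbb Zu_l$ that lie in $(a+E(a))\cap\mathfrak S(\kappa\epsilon_{j+1})$. Let $\mathcal C_{j+1}$ be the union of these lists. Increase $j$ and go to step 1.

---

**Proposition 3.3** *As long as all probes are accurate, the following hold at stage $j$.*

*(1). Step 1 keeps at least one price, and every price kept has $g\le\beta\epsilon_j/4$.*

*(2). The bracket in (9) is $\lesssim\epsilon_j$ for every probe.*

*(3). We have $|\mathcal C_{j+1}|\lesssim|\mathcal A_j|$, and $|\mathcal A_j|$ obeys the bounds of Corollary 2.6 with $\epsilon=\epsilon_j$.*

**Proof:** Fix an optimal price, and let $s_j^*$ be its projection onto $\mathfrak S(2\kappa\epsilon_j)$. All norms are at level $\epsilon_j$. By (5), the cell $F(s_j^*)$ contains the ball of radius $2\kappa\epsilon_j$, and

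$$g(s_j^*)\le\beta\epsilon_j/64,\qquad\|s_{j+1}^*-s_j^*\|_{s_j^*}\le\eta.$$

We prove by induction that some $z\in\mathcal C_j$ satisfies $\|z-s_j^*\|_{s_j^*}\le\eta$. Step 0 ensures this for $j=0$.

Given such a $z$, Proposition 2.3(1) gives $g(z)\le\beta\epsilon_j/16$. Hence $z$ is kept, and every price kept has gap at most $(\frac1{16}+\frac18+\frac2{64})\beta\epsilon_j$. This proves part (1) at stage $j$.

By maximality, there are $a\in\mathcal A_j$ and a point $y$ in both $a+\eta E(a)$ and $z+\eta E(z)$. Apply Proposition 2.3(3) to the pairs $(s_j^*,z)$, $(z,y)$ and $(a,y)$. The norms at these four points agree within a factor $A^3$, so

$$\|s_{j+1}^*-a\|_a\le4A^3\eta\le1/(16Ak).$$

By Lemma 3.2, $s_{j+1}^*\in a+E(a)/2$. Some lattice point $z'\in a+E(a)$ therefore satisfies

$$z'-s_{j+1}^*\in k\mu E(a)\subseteq k\mu A^3F(s_j^*,\epsilon_j)\subseteq\eta F(s_{j+1}^*,\epsilon_{j+1}),$$

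where the last inclusion is Proposition 2.3(2). Since $\eta\le1/2$, the point $z'$ lies in $\mathfrak S(\kappa\epsilon_{j+1})$. This completes the induction.

Part (2) follows from Proposition 2.3(1). Indeed, for $j\ge1$ every candidate lies in $a+F(a,\epsilon_{j-1})$ for some $a\in\mathcal A_{j-1}$, and step 2 probes only vectors of norm at most $2k$. For $j=0$ the claim is trivial.

For part (3), each list in step 3 has bounded size, and Corollary 2.6 applies with $\eta'=\eta/(8Ak)$. □

We can now state the main result.

**Theorem 3.4** *Let $d\in V$ and $T\ge3$, and run Algorithm 1 for $T$ periods with $\alpha=1/T$.*

*(1). In either model, if $c$ has a density bounded by $\varphi$, then*
$$\mathbb E_cR_T(c)\lesssim\sqrt{\varphi\,T\log^{k+2}T}.$$

*(2). In (OD), if $p$ is uniform on a cube in $[0,\overline p]^k$ of side $w\ge0$, then*
$$\mathbb E_pR_T(p)\lesssim\min\{w^{-k/4},\,T^{k/(2k+8)}\}\sqrt{T\log^{k+2}T}.$$

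**Proof:** Probes begun after an inaccurate probe contribute $\lesssim\alpha T=1$ in expectation. Consider any other probe, at stage $j$, and let $m$ be its length, which is known when it starts. By Lemma 3.1 and Proposition 3.3, its conditional expected regret is $\lesssim\sqrt m+m\epsilon_j$. A complete probe has $m\ge\epsilon_j^{-2}$, so $\sqrt m\le m\epsilon_j$. Only one probe is cut off by the horizon.

Fix $\epsilon\ge T^{-1/2}$. The stages with $\epsilon_j<\epsilon$, together with the term $\sqrt m$ of the last probe, cost $\lesssim\epsilon T$. A stage with $\epsilon_j\ge\epsilon$ makes $\lesssim|\mathcal C_j|\log T$ probes, each of length $\lesssim\epsilon_j^{-2}\log T$.

Suppose that at these stages $|\mathcal C_j|$ is bounded by a function of $c$ with mean $\lesssim\Xi\log^kT$, where $\Xi\ge1$. Summing the geometric series gives

$$\mathbb E_cR_T\lesssim\epsilon T+\Xi\,\epsilon^{-1}\log^{k+2}T.$$

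With $\epsilon=(\Xi\,T^{-1}\log^{k+2}T)^{1/2}$, this is $\lesssim(\Xi\,T\log^{k+2}T)^{1/2}$.

By Proposition 3.3(3) and Theorem 2.4, we may take $\Xi=\max\{1,\varphi\}\asymp\varphi$ in part (1). In part (2) we may take $\Xi=\max\{1,w^{-k/2}\}\asymp w^{-k/2}$ when $w>0$. There we may also take $\Xi=T^{k/(k+4)}$, by the last bound of Corollary 2.6, because then $\epsilon\ge T^{-2/(k+4)}$. □

We next return to the market study setting of Hu et al. (2019). Given $\delta\le1/2$, stop after step 1 of the first stage with $\epsilon_j\le\delta$. Return a price $\hat s$ that was kept, with its order vector $\hat x$.

**Theorem 3.5** *In either model, let $d\in V$ and let $c$ have a density bounded by $\varphi$. There is a function $G$ with $\mathbb E_cG(c)\lesssim\varphi$ such that the following hold for every $c$.*

*(1). With probability at least $1-\alpha$, the decision $(\hat s,\hat x)$ is $\delta$-optimal, and the study uses at most $G(c)\log^{k+2}(1/\delta)$ distinct prices and $G(c)\delta^{-2}\log^{k+2}(1/(\alpha\delta))$ periods.*

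*(2). In (OD) with exact observations, $G(c)\log^{k+2}(1/\delta)$ observations suffice. Let $\mathfrak D$ be the set of all functions in $V$ that fit them exactly. Then $(\hat s,\hat x)$ is $\delta$-optimal for every function in $\mathfrak D$. Moreover, every solution of the functionally robust model*
$$\max_{s,x}\min_{d'\in\mathfrak D}\big\{s\cdot\min\{x,d'(s)\}-p\cdot x\big\}$$
*is $\delta$-optimal for $d$.*

**Proof:** (1). Suppose that all probes are accurate. Optimality follows from Proposition 3.3(1). Stage $0$ makes $\lesssim1$ probes, and stage $j\ge1$ makes $\lesssim M(c,\epsilon_{j-1})\log(1/\delta)$. The total is polynomial in $1/\delta$ by Corollary 2.6, so a probe at stage $j$ lasts $\lesssim\epsilon_j^{-2}\log(1/(\alpha\delta))$ periods. Both counts therefore hold with

$$G(c):=C+C\sum_{j}M(c,\epsilon_{j-1})\left(\frac1{\log(1/\delta)}+\frac{\delta^2}{\epsilon_j^2}\right),$$

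where the sum is over the $\lesssim\log(1/\delta)$ stages with $j\ge1$. The weights have bounded sum, so Theorem 2.4(1) gives $\mathbb E_cG\lesssim\varphi$.

(2). One observation per price makes every probe exact, with $\hat x=d(\hat s)$. The run is the same for every $d'\in\mathfrak D$, which proves the first claim. The decision $(\hat s,\hat x)$ earns the same profit under all $d'\in\mathfrak D$, so the maximin value is at least $r(p)-\delta$. Since $d\in\mathfrak D$, every maximin solution earns at least this much. □

## 4 Examples Showing the Limits of the Results

We now show that Theorem 3.4(2) is tight up to logarithms, and that smoothness cannot replace convexity. We work in (OD). The first component of $Y_t$ is Bernoulli with mean $d_1(s_t)$, and the others are observed exactly. Both proofs use the following version of the standard hidden bump argument.

**Lemma 4.1** *Fix $p$ and a demand function $d^0$ with optimal profit $r^0$ and gap $g^0$. Assume $a_0\le d_1^0\le1-a_0-\epsilon$, where $a_0>0$. Take finitely many disjoint sets $Q\subseteq\mathfrak S$ and continuous functions $0\le b_Q\le\epsilon$ that vanish outside $Q$. Suppose that*

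- *at least $N$ of the sets contain a point with $b_Q=\epsilon$ and $g^0\le\gamma\epsilon/2$;*
- *at most $C_0N$ of the sets contain a point with $g^0\le\overline s\epsilon$.*

*Add $\sum_Q\omega_Qb_Q$ to $d_1^0$, where the $\omega_Q$ are independent Bernoulli variables with mean $1/N$. If $N\ge16$ and $\epsilon^2T/N$ is small enough in terms of $a_0$ and $C_0$, then every policy has $\mathbb E_\omega R_T(p)\ge\gamma\epsilon T/8$.*

**Proof:** With probability at least $1/2$, some set of the first kind has $\omega_Q=1$, and then $r\ge r^0+\gamma\epsilon/2$. A price can earn more than $r^0$ only if it lies in a set of the second kind with $\omega_Q=1$. Let $T_Q$ be the number of periods spent in $Q$. Summing over sets of the second kind,

$$\mathbb E_\omega R_T\ge\frac{\gamma\epsilon}2\Big(\frac T2-\sum_Q\mathbb E\,\omega_QT_Q\Big).$$

Let $t_Q:=\mathbb E[T_Q\mid\omega_Q=0]\le2\mathbb ET_Q$. By the chain rule, the Kullback–Leibler divergence of the law of the history given $\omega_Q=0$ with respect to its law given $\omega_Q=1$ is at most $2\epsilon^2t_Q/a_0$. Pinsker's inequality gives $\mathbb E[T_Q\mid\omega_Q=1]\le t_Q+T\epsilon\sqrt{t_Q/a_0}$. Since $\sum_Qt_Q\le2T$,

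$$\sum_Q\mathbb E\,\omega_QT_Q\le\frac{2T}N+T\epsilon\sqrt{\frac{2C_0T}{a_0N}}\le\frac T4.\qquad□$$

### 4.1 The Dependence on the Size of the Perturbation

**Theorem 4.2** *Let $T$ exceed a constant, and let $p$ be uniform on a cube in $[0,\overline p]^k$ of side $w\ge0$. For every policy there is $d\in V$, nonincreasing in every price, such that*

$$\mathbb E_pR_T(p)\gtrsim\min\{w^{-k/4},\,T^{k/(2k+8)}\}\sqrt T.$$

**Proof:** Let $w_0$ be a small constant chosen below. If $w>w_0$, pass to a subcube of side $w_0$, which loses a constant factor. For large $T$ we may then assume that $w':=\max\{w,T^{-2/(k+4)}\}\le w_0$.

Let $p^0$ be the center of the cube and $o$ the center of $\mathfrak S$. Put $m:=s-p^0$ and $R:=2\overline s$. Define

$$d_1^0(s):=\frac a{m_1}\Big(1+\sum_{i\ge2}(R-m_i)^2-Lw'|s-o|_2^2\Big),\qquad d_i^0(s):=a(2R-m_i)\quad(i\ge2).$$

The function $(m_1,y)\mapsto(1+|y|_2^2)/m_1$ has a positive definite Hessian for $m_1>0$. Fix a small constant $a>0$. Whenever $Lw'$ is small, $d^0$ is $\frac12$-Lipschitz with values in $[a_0,\frac12]^k$ for a constant $a_0>0$. Moreover, $d_1^0$ is strongly convex and has negative partial derivatives, with uniform constants. The profit is

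$$\pi_p^0(s)=a\big(1+(k-1)R^2\big)-aLw'|s-o|_2^2-(p-p^0)\cdot d^0(s).$$

The first and second derivatives of the last term are $\lesssim w'$, uniformly for $Lw'\le1$. Choose $L$ large and then $w_0$ small. For every $p$ in the cube, $\pi_p^0$ is then strongly concave, its maximizer $s^0$ satisfies $|s^0-o|\le(\overline s-\underline s)/4$, and

$$g^0(s)\asymp w'|s-s^0|^2.$$

Let the sets $Q$ be the cubes in $\mathfrak S$ of a grid of side $h$. Let $b_Q$ be a rescaled copy of a fixed smooth bump, with height $\epsilon=a_1h^2$ at the center of $Q$. For a small constant $a_1$, all the perturbed functions lie in $V$ and are nonincreasing.

Suppose that $\epsilon/w'$ is below a small constant. Both counts in Lemma 4.1 are then of order $(\sqrt{\epsilon/w'}/h)^k\asymp w'^{-k/2}$, provided that $w_0$ is small. The lemma applies with $N\asymp w'^{-k/2}$ and $\epsilon=a_2\sqrt{N/T}$, for a small constant $a_2$. The ratio $\epsilon/w'$ is indeed small, because $w'\ge T^{-2/(k+4)}$.

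Thus $\mathbb E_\omega R_T(p)\gtrsim w'^{-k/4}\sqrt T$ for every $p$ in the cube. The law of $\omega$ does not depend on $p$, so some $\omega$ attains this bound on average over $p$. □

### 4.2 Smooth Demand Functions

**Theorem 4.3** *Let $k\ge2$, let $n\ge1$ be an integer, and let $p$ be uniform on $[0,\overline p]^k$. For large $T$ and every policy there is $d:\mathfrak S\to[0,1]^k$, decreasing in every price and with all partial derivatives of orders $1,\dots,n$ bounded by 1, such that*

$$\mathbb E_pR_T(p)\gtrsim T^{(n+k-1)/(2n+k-1)}.$$

*Here the constants also depend on $n$. The exponent exceeds $1/2$, and tends to 1 as $k\to\infty$.*

**Proof:** Let $\sigma(s):=\sum_is_i$ and $l:=(\overline s-\underline s)/8$. With $o$ the center of $\mathfrak S$, put $d_i^0(s):=a\exp(-\sigma(s)/\sigma(o))$ for all $i$, where $a$ is a small constant. The event $|p|\le l$ has probability $\gtrsim1$. On this event the optimal prices are the points of $\mathfrak S$ with $\sigma(s)=\sigma(o)+\sigma(p)$. On this set, the vector $y(s):=(s_2-s_1,\dots,s_k-s_1)$ takes every value in $[-l,l]^{k-1}$.

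Cut $[-l,l]^{k-1}$ into $N\asymp h^{-(k-1)}$ cubes of side $h$, and let the sets $Q$ be their preimages under $y$. Let $b_Q$ be a smooth bump in $y(s)$ of height $\epsilon=a_1h^n$. For small $a_1$, all the perturbed functions belong to the stated class.

Lemma 4.1 applies with $C_0=1$ and $h\asymp T^{-1/(2n+k-1)}$. It gives regret $\gtrsim Th^n$ for every $p$ with $|p|\le l$. Average over $p$ and choose $\omega$ as before. □

## 5 Conclusions

We have determined, up to logarithmic factors, the cost of pricing and ordering a fixed number of products with observed convex demand and purchase prices drawn uniformly from a cube. A perturbation of size $w$ begins to help once $w$ exceeds $T^{-2/(k+4)}$. Any fixed $w>0$ lowers the regret exponent from $(k+2)/(k+4)$ to $1/2$. The shape restriction is what makes this possible, since for $k\ge2$ no finite degree of smoothness gives the same exponent.

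The results have limits. The constants of Algorithm 1 are large and grow rapidly with $k$, although Theorem 4.2 shows that the factor $w^{-k/4}$ is unavoidable. Costs must be independent of demand and fixed over the horizon. In the lost sales model we perturb salvage values as well as purchase prices, carry no inventory between periods, and prove only upper bounds. The best dependence on the perturbation in that model remains open.
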